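# Dense Families of Automata Are Prediction-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Warmuth proved that predicting deterministic finite automata is as hard as predicting any concept class that can be evaluated in logarithmic space. We show that the same holds for every sufficiently large family of automata, whatever its structure. Any family containing a $2^{-n^{1-\epsilon}}$ fraction of the $n$-state binary DFAs is prediction-complete for $\mathcal{LOG}$. For an absolute constant $\gamma>0$, any family containing a $2^{-\gamma n}$ fraction is as hard to predict as all Boolean formulas.

The second bound is optimal up to the constant: some family containing a $2^{-Cn}$ fraction is polynomially predictable. The reductions use no unproved assumption. They take polynomial advice depending on the family, and we prove that advice is necessary.

## 1 Introduction

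A prediction algorithm sees random words labeled by an unknown target concept, and must label a new word drawn from the same unknown distribution. The central theorem of Pitt and Warmuth [16, Theorem 5.1] says that this problem for DFAs is complete for logarithmic space. An efficient predictor for DFAs would give one for every concept class with a logspace evaluation problem. By the work of Kearns and Valiant [13], it would also factor Blum integers.

The automata produced by that reduction are very special. One might therefore hope for an algorithm that predicts most automata, or at least a large subfamily. This paper determines, up to a constant in the exponent, how large such a subfamily can be.

### Previous results

Daniely and Vardi [9] showed that DFAs remain hard under the uniform distribution on words, assuming local pseudorandom generators exist. Their automata are again specially constructed.

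For random targets, the closest earlier result is that of Angluin, Eisenstat, Kontorovich and Reyzin [2]. They embed parity functions in a random DFA, and deduce a lower bound for statistical query algorithms under a distribution that depends on the target. Parities are polynomially predictable, so this embedding does not constrain general algorithms. Hardness of random DFAs for general algorithms is recorded as open in [12]. On the positive side, Cheng [7] recently showed that all but an $n^{-\beta}$ fraction of binary DFAs, for any fixed $\beta$, are learnable in polynomial time from *uniform* words.

Even a hardness theorem for random targets would not settle our question. A family of exponentially small density may lie entirely among the exceptions to such a theorem.

### A density threshold

The *density* of a family is the fraction of the accessible $n$-state DFAs that it contains. We prove the following.

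- Every family of density at least $2^{-n^{1-\epsilon}}$ is prediction-complete for $\mathcal{LOG}$ (Theorem 4.1). The theorem of [16] treats density 1.
- Every family of density at least $2^{-\gamma n}$ is prediction-hard for $\mathcal{NC}^1$ (Theorem 4.2).
- Some family of density at least $2^{-Cn}$ is predictable, and is provably not prediction-hard for $\mathcal{NC}^1$ (Theorem 7.1).

Thus size alone forces hardness down to density $2^{-\Theta(n)}$, and no further. Unlike the reduction of [16], ours take advice, which cannot be avoided for arbitrary families (Theorem 3.2).

Both hardness theorems come from one simulation theorem: every family of density $2^{-n/k^{501}}$ can run all permutation programs of width $k$. To prove it, we fix all transitions except some *switches*, in such a way that the fixed part can route $k$ tokens to and from very many tuples of states. The routing survives damage to $n/k^{O(1)}$ transitions, so it fails with only exponentially small probability. We then show that the switch settings occurring in the family realize every value of a long string of hidden bits.

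Sections 2 and 3 give the definitions. Section 4 derives the main theorems from the simulation theorem, which is proved in Sections 5 and 6. Section 7 gives the matching predictable family, and Section 8 lists open problems.

## 2 Predictability and Density

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. The first definition follows [16].

**Definition 2.1** A *prediction problem* is a set $R$ of representations, each $r\in R$ denoting a language $c(r)$. A predictor is given bounds $s$ and $\ell$, examples labeled by an unknown $r$ with $|r|\le s$, and a test word. All words are drawn independently from an arbitrary distribution on words of length at most $\ell$.

$R$ is *predictable* if error probability $\epsilon$ can be achieved with time and examples polynomial in $s,\ell,1/\epsilon$. It is *weakly predictable* if error probability $1/2-1/\mathrm{poly}(s,\ell)$ can be achieved with polynomial resources.

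For a complexity class $\mathcal L$, we write $R\in\mathcal R_{\mathcal L}$ if an $\mathcal L$-algorithm, given $r\in R$ and $w$, decides whether $w\in c(r)$. It need not decide whether $r\in R$. The problem $R_{BF}$ of Boolean formulas lies in $\mathcal R_{\mathcal{NC}^1}$ [16, Theorem 5.6].

All our DFAs are complete and have alphabet $\{0,1\}$. The state reached from $q$ on the word $w$ is $q\cdot w$.

**Definition 2.2** Let $\mathcal A_n$ be the set of $n$-state DFAs, up to isomorphism, in which every state is accessible. A *family* $F$ is a sequence of sets $F_n\subseteq\mathcal A_n$. Its *density* is $|F_n|/|\mathcal A_n|$, and $R_F$ is the prediction problem whose representations are the standard encodings of its members.

**Comments:** Bounds on the density of a family are required for all sufficiently large $n$. A family need not be decidable or have any closure property. The fraction of $\mathcal A_n$ that is minimal tends to a positive constant [4]. Our theorems therefore also hold if density means the fraction of the regular languages of state complexity $n$.

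It is easier to work in a product space. A *random $N$-automaton* has state set $[N]$ and start state 1, and its transitions and acceptance bits are independent and uniform. Let $P_N(n)$ be the probability that exactly $n$ of its states are accessible. Every member of $\mathcal A_n$ is equally likely to be the accessible part, and
$$P_N(n)=|\mathcal A_n|\,(N-1)(N-2)\cdots(N-n+1)\,(2N^2)^{-n}.\tag{1}$$

**Lemma 2.3** *For every large $n$ there is an $N$ with $1.2n\le N\le2n$ and $P_N(n)\ge2^{-n^{0.7}}$.*

**Proof:** The number of accessible states is asymptotically normal, centered at $\beta N$ with $\beta=0.796\ldots$, with standard deviation $O(\sqrt N)$ [6]. Take $N=\lfloor(n-n^{0.6})/\beta\rfloor$. Then $P_N(n')\ge1/N$ for some $n'\in[n-2n^{0.6},n]$.

Adding a new rejecting start state, with both transitions going to the old one, injects $\mathcal A_j$ into $\mathcal A_{j+1}$. So (1) gives $P_N(n)\ge P_N(n')(2N^2)^{-2n^{0.6}}\ge2^{-n^{0.7}}$. $\square$

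We use Talagrand's inequality [17, Theorem 4.1.1]. For a subset $A$ of a finite product probability space, let
$$d_T(\xi,A)=\max_{a\ge0,\ \|a\|_2=1}\ \min_{\xi'\in A}\ \sum_{i:\,\xi_i\ne\xi_i'}a_i .$$
Then
$$\Pr[A]\cdot\Pr[d_T(\xi,A)\ge u]\le e^{-u^2/4}.\tag{2}$$
In particular, if there are at most $N$ coordinates and $\Pr[A]\ge1/2$, then
$$\Pr[\xi\text{ has Hamming distance more than }d\text{ from }A]\le2e^{-d^2/(4N)}.\tag{3}$$

## 3 Reductions with Advice

**Definition 3.1** $R$ *reduces to $R'$ with advice* if there are a polynomial-time function $f$, strings $a_{s,\ell}$, and an arbitrary function $g$ into $R'$ with the following properties. The lengths of $a_{s,\ell}$ and $g(r,s,\ell)$ are polynomial in $s$ and $\ell$, and for all $r\in R$ with $|r|\le s$ and all $w$ with $|w|\le\ell$,
$$w\in c(r)\iff f(w,1^s,1^\ell,a_{s,\ell})\in c'(g(r,s,\ell)).$$
$R'$ is *prediction-hard* for a class if every member of the class reduces to it in this way. It is *prediction-complete* if it also belongs to the class.

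**Comments:** With empty advice this is the reduction of [16]. The advice depends on neither the target nor the distribution. Applying $f$ to every example turns a predictor, or weak predictor, for $R'$ into one for $R$ that takes advice.

**Theorem 3.2** *There is a family $F$ of density at least $2^{-n^{0.8}}$ such that $R_{BF}$ does not reduce to $R_F$ without advice.*

**Proof:** Let $z_n$ be an incompressible word of length $m=\lceil\log^2n\rceil$. Form $F_n$ by placing, in front of each member of $\mathcal A_{n-m-1}$, a chain of $m$ states that reads $z_n$. Wrong letters lead to one new dead state. Lemma 2.3 for $n-m-1$, together with (1) and $P_N(n)\le1$, gives
$$|\mathcal A_n|/|F_n|\le2^{n^{0.7}}(2N^2)^{m+1}\le2^{n^{0.8}}.$$

Suppose $f$ and $g$ form a reduction without advice, and take $s=\ell^2$ with $\ell$ large. The $2^\ell-1$ nonempty monotone monomials map to different automata, so one of these automata has $n\ge\sqrt\ell$ states. Every such monomial accepts $1^\ell$. Hence $z_n$ is a prefix of the image of $1^\ell$ under $f$. This describes $z_n$ in $O(\log n)$ bits, a contradiction. $\square$

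## 4 Prediction-Complete Families

**Theorem 4.1** *Let $\epsilon>0$. If $F$ has density at least $2^{-n^{1-\epsilon}}$, then $R_F$ is prediction-complete for $\mathcal R_{\mathcal{LOG}}$.*

**Theorem 4.2** *There is a constant $\gamma>0$ such that if $F$ has density at least $2^{-\gamma n}$, then $R_F$ is prediction-hard for $\mathcal R_{\mathcal{NC}^1}$.*

Both theorems are proved by turning the example into a program that reads the unknown representation.

**Definition 4.3** A *program of width $k$* on bits $r_1,\dots,r_t$ is a sequence of instructions, each permuting $[k]$. There are $t+2$ instructions: the cyclic shift of $[k]$; the exchange of 1 and 2; and, for each $j$, "exchange 1 and 2 if $r_j=1$". The program *accepts* if it sends 1 to 1, and *rejects* if it sends 1 to 2.

Encode each representation $r$ of length at most $s$, with padding, as a string $\bar r$ of exactly $t=O(s)$ bits. The next lemma is a form of known simulations: reversible simulation of logspace [8, 14], and Barrington's theorem [3].

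**Lemma 4.4** *Let $R\in\mathcal R_{\mathcal{LOG}}$. For some polynomial $k=k(s,\ell)\ge10^4$, one can compute from $w$, $1^s$ and $1^\ell$, in polynomial time, a program of width $k$ that accepts $\bar r$ if $w\in c(r)$ and rejects it otherwise. If $R\in\mathcal R_{\mathcal{NC}^1}$, one can take $k=10^4$.*

**Proof:** Any fixed permutation takes $\mathrm{poly}(k)$ instructions. By conjugation, so does any transposition conditioned on a bit. Hence so does any step "apply $\pi_0$ if $r_j=0$, and $\pi_1$ otherwise". We use such steps freely, and add unused points when needed.

Barrington's theorem efficiently converts a circuit of depth $d$ into at most $4^d$ such steps on five points. Their product is a prescribed 5-cycle if the output is 1, and the identity otherwise. For the $\mathcal{NC}^1$ claim, apply it to a circuit that tests $w\notin c(r)$ given $\bar r$, with a 5-cycle sending 1 to 2.

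For $\mathcal{LOG}$, fix $w$ and add a clock to the evaluator. Its configurations form an acyclic branching program on $\bar r$, with two sinks and $S=\mathrm{poly}(s,\ell)$ nodes. For fixed $\bar r$, the edges from nodes to their successors form two trees. Let $\theta$ be the product of the transpositions along these edges, each of which is one step. Every factor joins two different cycles, so the cycles of $\theta$ are the two trees.

Add points $a_i,a_i'$ for $i\in[S]$. Let $P$ consist of $S$ rounds. Round $i$ applies $\theta$, exchanges the accepting sink with $a_i$, and exchanges the rejecting sink with $a_i'$. Then $P$ sends the source to some $a_i$ if $w\in c(r)$, and to some $a_i'$ otherwise.

Take two copies of all the points. Run $P$ on both, exchange the two copies of each $a_i'$, and run $P^{-1}$ on both. Name the two copies of the source 1 and 2. $\square$

**Definition 4.5** A set of automata is *$(k,t)$-programmable* if there are words $\alpha$ and $\omega$, and a word $u_I$ for each instruction $I$, with the following property. For every $r\in\{0,1\}^t$, some member $M_r$ has distinct states $x_1,\dots,x_k$ such that:

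1. $\alpha$ leads from the start state to $x_1$;
2. $x_i\cdot u_I=x_j$ whenever $I$ sends $i$ to $j$ under $r$;
3. $x_1\cdot\omega$ is accepting and $x_2\cdot\omega$ is rejecting.

**Theorem 4.6** *Let $n$ be sufficiently large and $10^4\le k\le n^{1/100000}$. Every $F_n\subseteq\mathcal A_n$ of density at least $2^{-n/k^{501}}$ is $(k,t)$-programmable, by words of length at most $n^2$, for $t=\lfloor n/(k^{200}\log^2n)\rfloor$.*

We have not tried to optimize the constants.

**Proof of Theorems 4.1 and 4.2:** A DFA can be evaluated in logspace, so only hardness needs proof. Given $R,s,\ell$, take $k$ from Lemma 4.4. Choose $n$, polynomial in $s$ and $\ell$, so large that Theorem 4.6 applies to $F_n$ and supplies at least $|\bar r|$ bits. For Theorem 4.1 the density condition holds once $n^\epsilon\ge k^{501}$. For Theorem 4.2 it holds with $\gamma=10^{-2004}$.

The advice is the list of words in Definition 4.5. If $I_1,\dots,I_m$ is the program for $w$, then $f$ outputs $\alpha\,u_{I_1}\cdots u_{I_m}\,\omega$. The function $g$ outputs $M_{\bar r}$, with unused bits set to 0. $\square$

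## 5 Routing Through a Random Automaton

Fix $n$, $k$ and $F_n$ as in Theorem 4.6, and take $N$ from Lemma 2.3. Put
$$Q=k^4,\qquad b=k^{60},\qquad \zeta=N/k^{78},\qquad L=\lceil60k\log N\rceil,\qquad\Delta=N/k^{500}.$$
Let $\mathcal F$ be the event that the accessible part of a random $N$-automaton lies in $F_n$. By Lemma 2.3, $\Pr[\mathcal F]\ge2^{-\Delta}$. Call a probability *negligible* if it is at most $2^{-2\Delta}$.

We reveal a random $N$-automaton in stages. Every choice depends only on what has been revealed, so the remaining transitions stay independent and uniform.

### A funnel

The first stage reveals the map $\varphi(p)=p\cdot0$. As in Nicaud's work on synchronization [15], a high power of one letter compresses the state set.

A *collision* of a map is an ordered pair of points, possibly equal, with the same image. By Cauchy–Schwarz, if a map has at most $P$ collisions, then
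$$\text{the preimage of any set }Y\text{ has at most }\sqrt{P|Y|}\text{ points}.\tag{4}$$

**Lemma 5.1** *Except with negligible probability, there is a set $G$ of at least $(1-k^{-30})N$ states such that:*

*(a) $|\varphi^b(G)|\le20N/b$;*

*(b) for $i\in\{Q,b\}$, the map $\varphi^i$ has at most $20iN$ collisions on $G$;*

*(c) for $p\in G$, the states $p,\varphi(p),\dots,\varphi^Q(p)$ are distinct;*

*(d) no state has more than $N^{0.01}$ preimages in $G$ under $\varphi^b$.*

**Proof:** We first bound three expectations.

If $p\in\varphi^b([N])$, then either $p$ lies on a cycle of length at most $b$, or a backward breadth-first search from $p$ reaches depth $b$. The first event has probability at most $b/N$. After $j$ states have been processed, the next has a binomial number of new predecessors, with at most $N-j-1$ trials of probability $1/(N-j)$. This is dominated by a Poisson variable of mean 1. The survival probabilities of the Poisson branching process satisfy
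$$q_{i+1}=1-e^{-q_i}\le 2q_i/(2+q_i),$$
so $q_b\le2/b$. Hence the expected size of $\varphi^b([N])$ is at most $2N/b+b\le2.1N/b$.

Next let $p,p'$ be independent uniform states. Follow $p$ for $2i$ steps, and then $p'$ for $i$ steps. If the first path repeats no state, then $\varphi^i(p)=\varphi^i(p')$ requires the second path to join it at the same step number. This has probability at most $(i+1)/N$. The probability that the first path repeats a state and the second meets it is at most $(2i+1)^4/N^2$. So for $i\in\{Q,b\}$, the expected number of collisions is at most $2iN$.

Finally, the expected number of states violating (c) is at most $(Q+1)^2$.

By Markov's inequality, at least half of all maps satisfy (a) and (b) on the whole of $[N]$ and violate (c) at no more than $20(Q+1)^2$ states. By (3), except with probability $2\exp(-N/(4k^{484}))$, the map $\varphi$ differs from such a map $\psi$ on a set $Y$ of at most $N/k^{242}$ states.

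Obtain $G$ by deleting three sets from $[N]$:

- the states whose $\psi$-path meets $Y$ before step $b$, of which there are at most $b\sqrt{20bN|Y|}\le5N/k^{31}$ by (4);
- the states violating (c) for $\psi$;
- the states in fibers of $\psi^b$ larger than $N^{0.01}$, of which there are at most $20bN^{0.99}$.

Fewer than $N/k^{30}$ states are deleted. From each remaining state, $\varphi$ and $\psi$ agree for $b$ steps. $\square$

Call the members of $V=\varphi^b(G)$ *hubs*. By (a), (b) and (4), $N/(21b)\le|V|\le20N/b$.

### A larger alphabet

The second stage reveals $v\cdot1$ for each hub $v$ in turn. For $0\le a\le Q$, *port $a$* of $v$ is the state $v\cdot10^a$. Call $v$ *sound* if $v\cdot1\in G$ and none of its ports is a hub or a port of an earlier hub.

There are at most $21QN/b$ states to avoid. By (b) and (4), whatever happened earlier, $v$ is unsound with probability at most
$$k^{-30}+21Q(Q+1)/\sqrt b\le k^{-21}.$$
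The probability of at least $j=\lceil\zeta/3\rceil$ unsound hubs is therefore at most $(e|V|k^{-21}/j)^j\le2^{-\zeta/3}$, which is negligible.

The ports of the sound hubs are all distinct, and their 1-transitions are still unrevealed. We treat the words
$$e_a=10^a10^b\qquad(0\le a\le Q)$$
as new letters. The 1-transition at port 0 of a sound hub is its *switch*. We reserve the switches, and the letter $e_0$, for Section 6.

The third stage reveals the 1-transitions at ports $1,\dots,Q$ of the sound hubs. Record them in a table indexed by $V\times[Q]$. The entry at $(v,a)$ is $v\cdot e_a$ if the revealed transition lands in $G$, and $\bot$ otherwise. Give the unsound hubs imaginary independent entries with the same law.

All entries are then independent. Each equals $\bot$ with probability at most $k^{-30}$, equals a given hub with probability at most $N^{-0.99}$, and lies in a given set of $j$ hubs with probability at most $\sqrt{20bj/N}$.

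**Lemma 5.2** *With probability at least $1/2$, such a table is* typical, *meaning that:*

*(T1) At most $\zeta/3$ entries are $\bot$.*

*(T2) Every nonempty $S\subseteq V$ with $|S|\le4\zeta$ has fewer than $4|S|$ entries leading from $S$ into $S$.*

*(T3) For any two distinct hubs, at most two letters send both to the same hub.*

*(T4) If $1\le j\le k$, and $y$ and $z$ are each a $j$-tuple of distinct hubs, then at most an $N^{-0.9j}$ fraction of the words in $[Q]^L$ send $y$ to $z$.*

The proof of (T4) counts coincidences along random paths, in the manner of [5, 11]. Cheng [7] uses repeated runs in a similar way for pairs of states.

**Proof:** By Markov's inequality, (T1) fails with probability at most $60k^{-8}$. The probability that (T2) fails for a set of size $j\le4\zeta$ is at most
$$\binom{|V|}{j}\binom{Qj}{4j}\Big(\frac{20bj}N\Big)^{2j}\le\Big(\frac{8000e\,Q^4bj}N\Big)^j\le10^{-3j}.$$
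The probability that (T3) fails is at most $N^2Q^3N^{-2.97}$.

For (T4), fix $y$ and $z$, and let $\theta$ be the fraction in question. Then $\mathbb E\,\theta^{60}$ is the probability that 60 independent random words all send $y$ to $z$. Run these words one after another, each moving $j$ tokens from $y$. Draw letters and reveal entries only when they are needed. Abort if a token reaches $\bot$, if two tokens meet, or if a run does not end at $z$.

A hub is *marked* if it lies in $y$ or $z$ or has been visited. A *hit* is a newly revealed entry whose value is already marked. At most $60jL$ entries are revealed, and each is a hit with conditional probability at most $\rho=62kLN^{-0.99}$. So $60j$ or more hits occur with probability at most
$$\binom{60jL}{60j}\rho^{60j}\le(eL\rho)^{60j}\le N^{-58.8j}.$$

In a successful run, the last entry that a token reveals is a hit. Otherwise the token arrives, alone, at a hub outside $z$ that has no revealed entry, and it must reveal another. So if all runs succeed with fewer than $60j$ hits, some token reveals nothing during some run.

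While there are fewer than $60j$ hits, the number of revealed entries is at most the number of marked hubs plus $60j$. Every marked hub has a revealed entry, except possibly the $3j$ hubs of $y$, $z$ and the current positions. Hence no hub has more than $63j+1\le Q/2$ revealed entries. A given token therefore gets through a given run without revealing anything with probability at most $2^{-L}$.

It follows that $\mathbb E\,\theta^{60}\le N^{-58.8j}+60j\,2^{-L}\le N^{-58j}$, and so $\Pr[\theta>N^{-0.9j}]\le N^{-4j}$. Sum this over the at most $N^{2j}$ pairs $y,z$, and over $j$. The four failure probabilities total less than $1/2$. $\square$

By (3), except with negligible probability, our table differs from a typical table $T$ in at most $\zeta/3$ entries. Let $D$ consist of the unsound hubs, the hubs with an entry $\bot$ in $T$, and the hubs at which the two tables differ. Then $|D|\le\zeta$, and
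$$\text{every hub }v\notin D\text{ is sound, with }v\cdot e_a=T(v,a)\in V\text{ for all }a\in[Q].\tag{5}$$
The existence of a typical $T$ and a set $D$ with these properties does not depend on the imaginary entries. Fix such a pair.

### Moving $k$ tokens

For $X\subseteq V$, form its *closure* $\overline X$ by repeatedly adding any hub with at least 8 entries of $T$ leading into the current set. Closure is monotone in $X$. If $|X|\le2\zeta$, then $|\overline X|\le2|X|$, since otherwise the first $|X|$ additions would produce a set violating (T2).

A *configuration* is a $k$-tuple of distinct hubs outside $\overline D$. Configurations exist because $|V|\ge2\zeta+k$. A *move* is a letter of $[Q]$ that takes one configuration to another in $T$. By (5), the automaton performs moves using only revealed transitions.

We need distributions that favor no small set of hubs. The following notion is adapted from the spread measures of [10].

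**Definition 5.3** A random configuration $z$ is *$\lambda$-spread* if

(i) $\Pr[v\in z]\le\lambda k/\zeta$ for every hub $v$, and

(ii) $\Pr[S\subseteq z]\le\lambda N^{-0.8|S|}$ for every nonempty set $S$ of hubs.

**Lemma 5.4** *For every configuration $y$, there is a 1-spread distribution $K_y$ on the configurations reachable from $y$ in at most $4\zeta+L$ moves.*

**Proof:** Fix $Z\subseteq V$ with $|Z|\le\zeta$. We first construct a distribution that satisfies (ii) and avoids $Z$.

Let $W=\overline{D\cup Z}$, so that $|W|\le4\zeta$. By (T2), every nonempty subset of $W$ has a member with at most 3 entries leading into that subset. So $W$ can be listed as $w_1,w_2,\dots$ in such a way that each $w_i$ has at most 3 entries leading into $\{w_i,w_{i+1},\dots\}$.

In a given configuration, forbid a letter if it would do any of the following:

- send a token into $\overline D$;
- send a token from outside $W$ into $W$;
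- send a token from $w_i$ to $w_j$ with $j\ge i$;
- merge two tokens.

By the definition of closure and (T3), at most $10k+k(k-1)\le2k^2$ letters are forbidden. Every other letter is a move. After any $|W|$ permitted moves, all tokens are outside $W$, and further permitted moves keep them there.

Make $|W|$ permitted moves from $y$. Then apply a uniform word of $[Q]^L$, conditioned on each letter being permitted. The condition has probability at least $(1-2/k^2)^L\ge N^{-0.05}$. By (T4), the result contains a given set of $j$ hubs with probability at most $k^jN^{0.05-0.9j}\le N^{-0.8j}$. It also avoids $Z$.

The distributions with the required support that satisfy (ii) form a compact convex set. Given any probability vector $\mu$ on $V$, take $Z=\{v:\mu(v)>1/\zeta\}$. The construction gives a member of this convex set with
$$\sum_v\mu(v)\Pr[v\in z]\le k/\zeta.$$
By the minimax theorem, one member satisfies this inequality for all $\mu$ at once. That is (i). $\square$

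The tokens must also be able to return. Since transitions are not invertible, this needs a separate argument.

**Lemma 5.5** *Let $h=\lceil k\log N\rceil$. There are a configuration $x$ and a 2-spread distribution $\tau$ on the configurations from which $x$ is reachable in at most $h(4\zeta+L)$ moves.*

**Proof:** From any configuration, run $h$ steps of the Markov chain with transition laws $K_y$. Some $x$ is the final configuration with probability at least $N^{-k}$. Let $B$ be the set of configurations from which $x$ is reachable within the stated bound.

A run that ends at $x$ stays in $B$. If $K_y(B)<1/2$ for every $y$, such runs have total probability less than $2^{-h}\le N^{-k}$, a contradiction. So $K_y(B)\ge1/2$ for some $y$. Let $\tau$ be $K_y$ conditioned on $B$. $\square$

Each $e_a$ has length at most $2b$. Hence every route in Lemmas 5.4 and 5.5 is a binary word of length at most $N\log N$.

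### Entering and leaving

The fourth stage finds $\alpha$. Let $B_1$ be the set of first coordinates occurring in the support of $\tau$. By (i), $|B_1|\ge\zeta/(2k)$. Search the automaton from its start state, revealing transitions as needed. Stop on reaching $B_1$, after revealing $\lfloor\zeta/(2k)\rfloor$ new transitions, or when nothing is left to explore.

Fewer than $N/4$ of the 1-transitions were known before the search. So if nothing is left to explore, fewer than $N/2\le n$ states are accessible, and $\mathcal F$ fails. The probability of using all the allowed transitions without reaching $B_1$ is at most $\exp(-N/(5k^{158}))$, which is negligible. In the remaining case, a path to $B_1$ followed by a route to $x$ gives a word $\alpha$ leading to $x_1$.

The fifth stage finds $\omega$. From the support of $K_x$, take a maximal collection of configurations $y$ whose sets $\{y_1,y_2\}$ are pairwise disjoint. The union of these sets meets every configuration in the support. By (i), the collection therefore has at least $\zeta/(2k)$ members.

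Reveal the acceptance bits. Except with the negligible probability $(3/4)^{\zeta/(2k)}$, some member has $y_1$ accepting and $y_2$ rejecting. Let $\omega$ be the route from $x$ to that member.

## 6 Programming a Dense Family

Call a switch *free* if it was not revealed in the fourth stage. Reveal everything except the free switches.

Five negligible events were excluded, with total probability at most $2^{-\Delta-1}$. So there is an outcome in which all five stages succeed, and given which $\mathcal F$ has probability at least $2^{-\Delta-1}$. Fix this outcome. What remains random is a uniform *setting* $\xi$, which assigns a state to each free switch.

Let $\sigma$ be $K_x$ conditioned on all $k$ hubs having free switches. At most $\zeta/(2k)$ switches are not free, so the condition has probability at least $1/2$. Thus $\sigma$ is 2-spread.

A *slot* is a pair $(y,z)$ with $y$ in the support of $\sigma$ and $z$ in the support of $\tau$. There are fewer than $N^{2k}$ slots. The *word* of a slot is a fixed route from $x$ to $y$, followed by $e_0$, followed by a fixed route from $z$ to $x$.

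For each hub $v$, fix a state $\hat v$ with $\varphi^b(\hat v)=v$. A setting *realizes* a permutation $\pi$ of $[k]$ at $(y,z)$ if, for every $i$, it assigns $\hat z_{\pi(i)}$ to the switch of $y_i$. The word of the slot then sends each $x_i$ to $x_{\pi(i)}$. A setting realizes at most one permutation at each slot.

**Lemma 6.1** *Assign an arbitrary permutation to every slot. Let $A$ be the set of settings that realize the assigned permutation at no slot. Then $\Pr[A]\le2^{-N/k^{160}}$.*

**Proof:** Draw a slot from $\sigma\times\tau$. Let $\Gamma$ be the set of $k$ (switch, value) pairs needed to realize its assigned permutation. Let $\Gamma'$ be an independent copy, and put $J=|\Gamma\cap\Gamma'|$.

Both $\sigma$ and $\tau$ are 2-spread. So a given $j$-subset of $\Gamma$ lies in $\Gamma'$ with probability at most $4N^{-1.6j}$, and with probability at most $4k^2/\zeta^2$ when $j=1$. Therefore
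$$\mathbb E[JN^J]\le\frac{4k^3N}{\zeta^2}+\sum_{j\ge2}4j\,(kN^{-0.6})^j\le\kappa,\qquad\text{where }\kappa=\frac{5k^{159}}N .$$

For a setting $\xi$ and a free switch $e$, define
$$X(\xi)=N^k\Pr_\Gamma[\Gamma\subseteq\xi],\qquad X_e(\xi)=N^k\Pr_\Gamma[\Gamma\subseteq\xi\text{ and }\Gamma\text{ uses }e].$$
If $\Gamma$ and $\Gamma'$ are compatible, they share exactly $J$ switches, and $\xi$ contains both with probability $N^{J-2k}$. Hence
$$\mathbb EX=1,\qquad\operatorname{Var}X\le\mathbb E[N^J]-1\le\kappa,\qquad\mathbb E\sum_eX_e^2\le\kappa .$$
By the inequalities of Chebyshev and Markov, at least half of all settings satisfy both $X\ge1/2$ and $\sum_eX_e^2\le4\kappa$.

Let $\xi$ be such a setting, and let $\xi'\in A$. Every $\Gamma\subseteq\xi$ uses a switch at which $\xi$ and $\xi'$ differ. So
$$\sum_{e:\,\xi_e\ne\xi'_e}X_e(\xi)\ge X(\xi)\ge1/2,$$
and thus $d_T(\xi,A)\ge1/(4\sqrt\kappa)$. Now (2) gives $\Pr[A]\le2e^{-1/(64\kappa)}\le2^{-N/k^{160}}$. $\square$

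We need fixed slots at which *every* pattern of identities and exchanges occurs. For this we use the Sauer–Shelah lemma for partial functions, due to Alon, Hanneke, Holzman and Moran [1]. We include their short argument. A class of partial 0/1-valued functions *shatters* a set if every total function on that set is the restriction of a member.

**Lemma 6.2** [1] *Let $H$ be a nonempty class of partial functions on $m$ points that shatters no set of more than $d$ points. There are at most $2^{d\log^2(m+1)}$ total functions such that each member of $H$ is extended by one of them.*

**Proof:** Let $\mathrm{sh}(H)\le(m+1)^d$ be the number of shattered sets, and let $H_{p,i}$ consist of the members with value $i$ at $p$. Then $\mathrm{sh}(H)\ge\mathrm{sh}(H_{p,0})+\mathrm{sh}(H_{p,1})$. Indeed, neither subclass shatters a set containing $p$, and if both shatter $S$ then $H$ shatters $S\cup\{p\}$.

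To extend $\eta\in H$, process the points in order, keeping a current class that begins as $H$. At $p$, propose the value whose subclass of the current class shatters more sets, taking 0 in a tie. If $\eta(p)$ is defined and differs from the proposal, correct the value and pass to the subclass containing $\eta$.

Each correction at least halves $\mathrm{sh}$, so there are at most $d\log(m+1)$ corrections. Their positions determine the extension. $\square$

**Proof of Theorem 4.6:** Start with the settings for which $\mathcal F$ holds. Assign the cyclic shift to every slot. By Lemma 6.1, at least half of our settings realize it somewhere. So at least an $N^{-2k}/2$ fraction of them realize it at one common slot. Keep only these, and repeat with the exchange of 1 and 2.

This provides words for the two unconditional instructions. The remaining settings have probability at least $2^{-\Delta-3}N^{-4k}\ge2^{-2\Delta}$.

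Each remaining setting defines a partial function on the slots. Its value is 0 where the setting realizes the identity, and 1 where it realizes the exchange of 1 and 2. Elsewhere it is undefined.

Suppose that no $t$ slots are shattered. By Lemma 6.2, all these partial functions are extended by at most $2^{4k^2t\log^2N}\le2^{4N/k^{198}}$ total functions. For each total function, assign the exchange to the slots where it is 0, and the identity to those where it is 1. A setting whose partial function it extends realizes the assigned permutation nowhere. Lemma 6.1 therefore gives
$$2^{-2\Delta}\le2^{4N/k^{198}}\cdot2^{-N/k^{160}},$$
which is false.

So some $t$ slots are shattered. Use their words for the $t$ conditional instructions. For $r\in\{0,1\}^t$, choose a remaining setting with pattern $r$ on these slots, and let $M_r\in F_n$ be the accessible part of the resulting automaton.

The words $\alpha$ and $\omega$ use only fixed transitions, so they work in every $M_r$. Every $x_i$ is accessible, by $\alpha$ and repeated shifts. All the words have length at most $3N\log N\le n^2$. $\square$

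## 7 Predictable and Unpredictable Families

Theorem 4.2 is optimal apart from the value of $\gamma$.

**Theorem 7.1** *For some constant $C$, there is a family $F$ of minimal DFAs with density at least $2^{-Cn}$ such that $R_F$ is predictable, and $R_{BF}$ does not reduce to $R_F$ even with advice.*

**Proof:** Let $h$ be the largest integer with $3\cdot2^h\le n$, and put $m=n-2^{h+1}\ge2^h$. The $n$ states are a dead state, one accepting state, levels $A_i=\{0,1\}^i$ for $1\le i\le h$, and a chain $q_1,\dots,q_m$. The start state is $q_1$. The transitions are as follows.

- The accepting state and the dead state go to the dead state on both letters.
- The state $e\in A_1$ goes to the accepting state on the letter $e$, and to the dead state otherwise.
- For $i\ge2$, the state $pe\in A_i$, with last bit $e$, goes to $p$ on 0. On 1 it goes to any state of $A_{i-1}$ with last bit $e$.
- On 0, the chain advances, and $q_m$ goes to the dead state. On 1, each $q_j$ goes to any state of $A_h$, provided that the first $2^h$ of them cover $A_h$.

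All states are accessible. By induction, the states of $A_i$ accept distinct nonempty sets of words of length $i$. The longest words accepted from the chain states have distinct lengths greater than $h$. So the automaton is minimal. The name of a state of $A_i$ is determined by the names of its successors, so different choices give nonisomorphic automata. Thus
$$|F_n|=(2^h)!\;2^{h(m-2^h)}\prod_{i=2}^h2^{(i-2)2^i}\ge2^{n\log n-O(n)}.$$
Since $|\mathcal A_n|\le n^{2n}2^n/(n-1)!\le2^{n\log n+O(n)}$, the density bound follows.

Members with at most $n$ states accept only words in the set
$$U_n=\{0^j1v:\ j<n,\ |v|\le\log n\},$$
which has at most $2n^2$ elements. Predict "$+$" exactly on the words already seen with that label. If $p_w$ is the probability of $w$, the error after $i$ examples is at most $\sum_{w\in U_n}p_w(1-p_w)^i\le2n^2/i$.

Finally, a reduction from $R_{BF}$ would map the $\ell$ single-variable formulas on $\ell$ variables to automata with at most $n=\mathrm{poly}(\ell)$ states. For large $\ell$, two of the $2^\ell$ assignments would map to the same word, or both outside $U_n$. None of these automata separates their images, although some variable separates the assignments. $\square$

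Kearns and Valiant [13] reduce the factoring of Blum integers to the weak prediction of Boolean formulas. The hypothesis below therefore holds if that factoring problem is hard for polynomial-size circuits.

**Corollary 7.2** *Suppose $R_{BF}$ is not weakly predictable with polynomial advice. Fix any polynomial-time predictor, polynomial sample bound, and inverse-polynomial advantage. For infinitely many $n$, the predictor attains that advantage under all distributions on less than a $2^{-\gamma n}$ fraction of $\mathcal A_n$.*

**Proof:** Otherwise the automata on which it succeeds form a weakly predictable family to which Theorem 4.2 applies. $\square$

## 8 Conclusion

### Summary of results

With advice allowed in the reduction, the completeness theorem for DFAs holds for every family of density $2^{-n^{1-\epsilon}}$. Hardness for Boolean formulas holds for every family down to density $2^{-\Theta(n)}$, and this threshold is unconditional. Under the factoring assumption, the largest fraction of automata that an efficient algorithm can predict for all large $n$ is therefore $2^{-\Theta(n)}$. Memorizing the positive examples already achieves that order.

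### Open problems

Does density $2^{-\gamma n}$ force completeness for $\mathcal{LOG}$? At that density Theorem 4.6 gives only constant width. Is there a single critical constant separating Theorems 4.2 and 7.1? Finally, Pitt and Warmuth also proved completeness theorems for NFAs, context-free grammars and alternating automata. It would be interesting to find measures of density under which those theorems extend in the same way.
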